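# Dimension and Accuracy Multiply: Sample Lower Bounds for Mean-Field Langevin Learning of Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mousavi-Hosseini, Wu and Erdogdu showed that mean-field Langevin dynamics learns every Lipschitz $k$-index model from a number of samples that is almost linear in the effective dimension. Their bound multiplies the dimension by $\varepsilon^{-O(k)}$, where $\varepsilon$ is the target error, whereas an unrestricted learner pays for the hidden subspace and for the link separately. We prove that the product cannot be removed by changing the activation, the prior, the temperature or the loss. We allow a neuron to be any continuous function of the input, and require only that the model be rotation invariant. If the neurons have metric entropy $P$ on the hidden subspace, then on the $d$-dimensional sphere the mean-field equilibrium needs $\tilde\Omega(d\,\varepsilon^{-k}/P)$ samples. We give a matching upper bound for $P\le\min(d,\varepsilon^{2-k})$. Standard neurons have $P=\tilde O(1)$ and can lose a full factor of $d$. For slowly growing $k$ and inverse polylogarithmic error, a two-layer network with any continuous activation needs almost $d^2$ samples, although about $d$ suffice. The main tool is a moment inequality which shows that a neuron able to represent fine detail of the target is also efficient at memorizing labels.

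## 1 Introduction

Learning a multi-index model $y=g(Ux)+\xi$ involves two unknowns. The subspace $U\in\mathbb R^{k\times d}$ has $kd$ parameters, and a Lipschitz link $g$ has about $\varepsilon^{-k}$ parameters at accuracy $\varepsilon$. A learner that uses one subspace for the whole link pays the sum of the two costs. For Lipschitz losses, $\tilde O(d\varepsilon^{-2}+\varepsilon^{-k})$ samples suffice.

Mousavi-Hosseini, Wu and Erdogdu [MWE24] asked whether a two-layer network trained by *mean-field Langevin dynamics* (MFLD) is statistically optimal for this problem. For constant $k$ and slowly vanishing error, they proved that $\tilde O(d_{\mathrm{eff}})$ samples suffice, where the effective dimension $d_{\mathrm{eff}}$ equals $d$ for isotropic inputs. The running time may be exponential, which suggests that computation is the only price of the method. Two issues remain.

- **Joint dependence on dimension and accuracy.** When $\varepsilon$ is tracked, the proof in [MWE24] gives $d_{\mathrm{eff}}\,\varepsilon^{-O(k)}$ samples. This is far from the sum above when $\varepsilon$ is polynomially small, or when $k$ grows, a regime that [MWE24] proposes for future work.
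- **The choice of model.** MFLD can be run with other activations, with a trainable second layer, on other weight spaces, or with a small network in place of each neuron. A lower bound for one activation would leave all of these available.

### 1.1 Our Contributions

Our first question is the following.

> *Can a better activation, prior or temperature make the two costs add?*

It cannot. We attach to each family of neurons a *shape entropy* $P$. Roughly, this counts the parameters of one neuron that remain after rotations of the input are factored out. Theorem 4 shows that the equilibrium of MFLD needs $\tilde\Omega(d\varepsilon^{-k}/P)$ samples. The inputs are uniform on the sphere, the labels may be noiseless, and the prior, temperature and loss may be tuned after seeing the data. For neurons that read $r$ projections of the input, we obtain $\tilde\Omega(d\varepsilon^{-(k-r)})$ assuming only continuity.

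This leads to a second question.

> *How rich must a single neuron be for the product to disappear?*

Theorem 6 attains $\tilde O(d\varepsilon^{-k}/P)$ whenever $P\le\min(d,\varepsilon^{2-k})$, so the lower bound is sharp in this range. At one end, cosine neurons attain $d\varepsilon^{-k}$, which is the best rate possible with polylogarithmic shape entropy. At the other end the rate is additive. Table 1 compares these results with earlier work.

| Work | Neurons | Estimator | Targets | Result |
|---|---|---|---|---|
| [AHS23] | ReLU | minimum norm interpolation | parity | $n\gtrsim d^2$ |
| [MWE24] | smoothed, bounded ReLU | MFLD | Lipschitz $k$-index | $n\lesssim d_{\mathrm{eff}}\varepsilon^{-O(k)}$ |
| [SWLS26] | matched to the target | MFLD equilibrium | sum of $M$ neurons | risk $\lesssim Md/n$ |
| **Theorem 4(b)** | any, $r$ projections | MFLD equilibrium | Lipschitz $k$-index | $n\gtrsim d\varepsilon^{-(k-r)}$ |
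| **Theorems 4(a), 6** | best with shape entropy $P$ | MFLD equilibrium | Lipschitz $k$-index | $n\asymp d\varepsilon^{-k}/P$ |

*Table 1: Guarantees for infinite-width networks, up to logarithmic factors.*

### 1.2 Related Works

**Mean-field Langevin dynamics.** Under a log-Sobolev inequality, MFLD converges to the minimizer of an entropy-regularized risk [NWS22, Chi22]. The generalization guarantees in [SWON23, MWE24, SWLS26] are proved by analyzing this minimizer. Shang et al. [SWLS26] obtain the rate $Md/n$ for well-specified targets with $M$ separated neurons. Our results show that a cost of $d$ samples per neuron persists even when all the neurons needed lie in one $k$-dimensional subspace. We know of no earlier sample lower bound for this minimizer that holds uniformly over activations and temperatures and exceeds the minimax rate.

**Limits of norm-based regularization.** Bach [Bac17] proved upper bounds of product form for convex neural networks. The closest lower bound is due to Ardeshir, Hsu and Sanford [AHS23], who showed that minimum norm ReLU interpolation needs $\tilde\Omega(d^2)$ samples to learn a parity. Parkinson et al. [POW+24] proved a depth separation in sample complexity. From these works we borrow the principle that a regularized learner fails when memorizing the sample is cheaper than representing the target. Bubeck et al. [BELM20] constructed ReLU networks that memorize with nearly optimal total weight. Our Proposition 12 is a dual statement of this kind for arbitrary neurons. It controls every moment, which is what positive temperature requires.

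**Lower bounds for multi-index models.** The bounds in [DPLB24, LM26, BS26] concern computationally limited learners, whereas ours allows unlimited time and width. The exponent $k-1$ that we obtain for ridge neurons also appears in Maiorov's bounds on the width needed for approximation [Mai99].

**Notation.** We write $L=\ln d$. The letters $C,c$ denote positive absolute constants, and $C_A$ depends only on the constant $A$ introduced below. All may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$ for fixed $k$ and $A$. For functions, $\|\cdot\|_q$ and $\langle u,v\rangle=\mathbb E[u\bar v]$ refer to the underlying probability measure. Relative entropy is $\mathcal H(\cdot\,|\,\cdot)$, and $\Pi_E$ is the orthogonal projection onto $E$.

## 2 Preliminaries: Mean-Field Models and Their Equilibria

**Statistical model.** The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S=\{x\in\mathbb R^d:\|x\|=\sqrt d\}$. The labels are
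$$y_i=f(x_i)+\xi_i,\qquad f(x)=g(Ux),\qquad U=V/\sqrt k,$$
where $V\in\mathbb R^{k\times d}$ has orthonormal rows. A *link* is a $1$-Lipschitz function $g:\mathbb R^k\to\mathbb R$ with $|g(0)|\le1$. This is a special case of the setting of [MWE24], with $d_{\mathrm{eff}}=d$. The following is assumed throughout.

**Assumption 1.** *A constant $A\ge1$ is fixed, $d$ is sufficiently large in terms of $A$, and $\varepsilon\in(0,1)$ satisfies $(L/\varepsilon)^k\le d^A$.*

In particular $k\le L$, and $k$ may grow with $d$.

**Optimization over measures.** We keep only the symmetries of the network in [MWE24].

**Definition 1 (Mean-field model).** *A neuron family consists of a Polish space $\mathcal W$, a continuous action $w\mapsto wQ$ of the orthogonal group $O(d)$, and a continuous real function $(x,w)\mapsto\psi_w(x)$ on $\mathbb S\times\mathcal W$ with $\psi_{wQ}(x)=\psi_w(Qx)$. A prior is an $O(d)$-invariant probability measure $\tau$ on $\mathcal W$. A loss is a convex function $\rho:\mathbb R\to\mathbb R$ that is minimized at $0$.*

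As in [MWE24], a particle is a pair of neurons with opposite output signs. Let $\mu$ be a probability measure on $\mathcal W^2$ with marginals $\mu_1,\mu_2$. We call $\mu$ *admissible* if both marginals integrate $\|\psi_w\|_\infty$. Its predictor is
$$\hat y_\mu=\int(\psi_{w_1}-\psi_{w_2})\,d\mu=\int\psi_w\,d(\mu_1-\mu_2).$$
An *equilibrium* at inverse temperature $\beta\in(0,\infty)$ is a minimizer, among admissible measures, of
$$\frac1n\sum_{i=1}^n\rho\big(\hat y_\mu(x_i)-y_i\big)+\frac1\beta\,\mathcal H(\mu\,|\,\tau\otimes\tau).\tag{2.1}$$

The network of [MWE24, Section 3] has $\psi_w(x)=\phi_{\kappa,\iota}(\langle w,\tilde x\rangle)$. Here $\tilde x$ is $x$ with a constant appended, and $\phi_{\kappa,\iota}$ is a smoothed ReLU bounded by $\iota$. With weight decay $\lambda$, its MFLD converges to the equilibrium for the prior $\tau=\mathcal N(0,(\lambda\beta)^{-1}I)$.

Unpaired networks $\int\psi_w\,d\mu$ are also covered whenever some $\tau$-preserving involution $\jmath$ satisfies $\psi_{\jmath w}=-\psi_w$. This includes a trainable second layer with a symmetric prior. Indeed, by convexity and superadditivity of relative entropy, an unpaired minimizer $\mu$ yields the equilibrium $\mu\otimes\jmath_\#\mu$ for $(\psi/2,2\beta)$, which has the same predictor.

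## 3 Lower Bounds for Arbitrary Neurons

The lower bound depends on how many different functions of the relevant coordinates a single neuron can produce.

**Definition 2 (Shape entropy).** *The shape entropy of a neuron family is the logarithm of the least number of $L^2$ balls of radius $\varepsilon$ that cover $\{\mathbb E[\psi_w\mid Vx]:w\in\mathcal W\}$.*

By invariance, this number does not depend on $V$. It is small for the usual architectures, even though each neuron has at least $d$ weights.

**Example 3.**

1. Let $\psi(x)=h(Wx;\theta)$ with $W\in\mathbb R^{r\times d}$ and $\theta\in\mathbb R^p$. Suppose that $\|W\|_F$, $\|\theta\|$ and the Lipschitz constant of $h$ are at most $d^{C_A}$. Then the shape entropy is at most $C_A(p+r(k+r))L$. The function $h$ may be a deep network.
2. Let $\psi(x)=\phi(\langle v,x\rangle+b)$ with unrestricted $v$ and $b$, where $\phi$ has total variation at most $d^A$. Then the shape entropy is at most $C_AkL$. This includes every monotone version of $\phi_{\kappa,\iota}$ with $\iota\le d^A$.

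### 3.1 Sample Complexity of the Equilibrium

Our main result is the following.

**Theorem 4.** *Consider a neuron family that satisfies one of two conditions:*

*(a) its shape entropy is at most $P$, where $P\ge1$;*

*(b) each neuron is a function of $\Pi_Ex$ for some subspace $E$ of dimension $r<k$, in which case we set $P=\varepsilon^{-r}$.*

*Let $\varsigma\ge0$ and suppose that*
$$n\vee d\le\frac{d\,\varepsilon^{-k}}{P\,L^{18k}\,(1+\varsigma/\varepsilon)^2}.\tag{3.1}$$
*Then there is a link $g$, depending only on $d,k,\varepsilon$ and the family, for which the following holds with probability at least $1-e^{-d^{1/4}}$ over the inputs. For every $U$, all labels with $\max_i|y_i-g(Ux_i)|\le\varsigma$, and every prior, loss and temperature, each equilibrium $\mu$ satisfies*
$$\mathbb E_x\big|\hat y_\mu(x)-g(Ux)\big|\ge\varepsilon .$$

With noiseless labels, the network of [MWE24] therefore needs $\tilde\Omega(d\varepsilon^{-k})$ samples in the setting of Example 3(2). A two-layer network with an arbitrary continuous activation needs $\tilde\Omega(d\varepsilon^{-(k-1)})$, even if each neuron learns its own activation.

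**Remark.**

- One event covers all priors, losses and temperatures. Cross-validation and oracle tuning do not avoid the bound.
- Suppose the inputs are uniform on the sphere of radius $\sqrt{d'}$ in a $d'$-dimensional subspace of a larger space, and that this subspace contains the rows of $U$. Then $d_{\mathrm{eff}}=d'$, and an invariant model restricts to an invariant model. Hence the bound also holds with $d_{\mathrm{eff}}$ in place of $d$, in any ambient dimension.
- The finite-width algorithm of [MWE24] is analyzed by running it until its predictor is close to the equilibrium predictor. Any output within $\varepsilon/2$ of that predictor in $L^1$ has error at least $\varepsilon/2$.

### 3.2 A Budget for High Frequencies

Theorem 4 follows from a bound that holds for all labels and all neurons. Fix $\ell=\lceil4(A+1)\rceil$. For $u\in L^2(\mathbb S)$, let $u^\flat$ be its orthogonal projection onto polynomials of degree at most $\ell$, and let $u^\sharp=u-u^\flat$. Write $e_\omega(x)=e^{i\langle\omega,x\rangle}$. Given $V$ and an integer $1\le M\le1/\varepsilon$, define
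$$\omega_\nu=L^2V^\top\nu,\qquad a_\nu(u)=\langle u^\sharp,e_{\omega_\nu}\rangle\quad(\nu\in\mathbb Z^k),\qquad\Omega=\{1,\dots,M\}^k .$$
With $a(u)=(a_\nu(u))_{\nu\in\Omega}$, we measure the high-frequency content of $u$ by
$$\mathsf N(u)=\|a(u)\|+d^{-1/2}\|u^\sharp\|_2 .$$

**Theorem 5.** *Let $n\le d^{A+1}$. With probability at least $1-e^{-d^{1/4}}$ over the inputs, the following holds for every neuron family, prior, loss and temperature, every $y\in\mathbb R^n$, and all $V$ and $M$. Each equilibrium $\mu$ satisfies*
$$\int\mathsf N(\psi_w)\,d|\mu_1-\mu_2|(w)\le CL\sqrt{\frac{n\vee d}{d}}\;\|y\|_\infty .$$

The reason is that a neuron with large $\mathsf N$ can be rotated so as to correlate with any residual vector at the level $\sqrt{d/n}\,\mathsf N/L$. The prior does not distinguish this rotation from one that aligns the neuron with $V$. A network that exceeded the budget could therefore fit the labels with less entropy by memorizing them.

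To deduce Theorem 4, we take a link with random signs on $M^k\approx\varepsilon^{-k}$ frequencies. Up to logarithms, no single neuron has normalized correlation above $\sqrt{P/M^k}$ with this link. Reproducing the link within the budget then requires $n/d\gtrsim M^k/P$.

## 4 Matching Upper Bounds

We now show that the dependence on $d$, $\varepsilon$ and $P$ in Theorem 4(a) is sharp. Let $P=m^k$ for an integer $m\ge1$, and consider the neurons
$$\psi_{\omega,W,\theta}(x)=\operatorname{clip}\Big(\operatorname{Re}\Big[e^{i\langle\omega,x\rangle}\sum_{\nu\in\{0,\dots,m-1\}^k}\theta_\nu\,e^{i\langle\nu,Wx\rangle/L}\Big]\Big).\tag{4.1}$$
Here $\omega$ ranges over a ball in $\mathbb R^d$, $\theta$ over a ball in $\mathbb C^P$, and $W$ over $k\times d$ matrices with orthonormal rows. The prior is uniform. Appendix B specifies the two radii and the smooth truncation $\operatorname{clip}$.

By Example 3(1), the shape entropy is at most $C_A(P+k^2)L$. When $P=1$ the truncation is inactive, and (4.1) is a cosine neuron with trainable amplitude and phase.

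**Theorem 6.** *Let $k\ge2$ and $P=m^k\le d^A$. Let the loss be $1$-Lipschitz, and let the samples be i.i.d. with integrable noise. If*
$$\beta\ge n\ge L^{Ck}\,(d+P)\Big(\varepsilon^{-2}+\frac{\varepsilon^{-k}}P\Big),$$
*then for every link and every $U$, the equilibrium of the model (4.1) satisfies*
$$\mathbb E\,\rho(\hat y_\mu(x)-y)-\mathbb E\,\rho(f(x)-y)\le C\varepsilon ,$$
*where the expectation is over the training sample and a fresh pair $(x,y)$.*

For $\rho=|\cdot|$ and noiseless labels, this excess risk is the error that appears in Theorem 4. Thus, for fixed $k\ge2$ and $1\le P\le\min(d,\varepsilon^{2-k})$, the best worst-case sample complexity among models of shape entropy $\tilde O(P)$ is
$$\tilde\Theta\big(d\,\varepsilon^{-k}/P\big).$$
The choice $P\asymp\varepsilon^{2-k}$ gives the additive rate $\tilde O(d\varepsilon^{-2}+\varepsilon^{-k})$. Comparing the two theorems gives the following separations.

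**Corollary 7.**

*(a) Fix $k\ge3$ and let $\varepsilon=d^{-1/(k-2)}$. Then $\tilde O(d^{k/(k-2)})$ samples suffice for excess risk $O(\varepsilon)$. With noiseless labels, every model of polylogarithmic shape entropy needs $\tilde\Omega(d\cdot d^{k/(k-2)})$ samples for error below $\varepsilon$.*

*(b) For every $\zeta>0$ there is a constant $b$ such that the following holds with $\varepsilon=L^{-b}$ and $k=\lfloor L/(b\ln L)\rfloor$. For excess risk $O(\varepsilon)$, $d^{1+\zeta}$ samples suffice. Every model with ridge neurons needs $d^{2-\zeta}$ samples for error below $\varepsilon$, with or without $O(1)$-subGaussian label noise.*

Part (b) uses the inverse polylogarithmic accuracy of [MWE24]. It shows that their almost linear sample complexity fails for slowly growing $k$, in a regime where the problem itself still has almost linear sample complexity. Their theorem for constant $k$ is not contradicted.

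## 5 Conclusion

We determined the best sample complexity that a rotation-invariant mean-field equilibrium can achieve on Lipschitz multi-index models, as a function of the shape entropy of its neurons. About $\varepsilon^{-k}/P$ neurons are needed to describe the link, and the equilibrium pays $d$ samples for each of them, although they share one subspace. More time, more width and better tuning do not reduce this cost.

Several questions remain open.

- Our bounds concern equilibria. They do not cover early stopping, layer-wise training, or penalties that couple the weights of different neurons.
- The two theorems match in the worst case over the noise, which the noiseless case attains. At a constant noise level, our lower bound is smaller by a factor of $\varepsilon^{2}$.
- We have not found the exact exponent of $1/\varepsilon$ for the particular activation of [MWE24], or for the worst covariance with a given effective dimension. Either may exceed $k$.

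## A Proofs of Section 3

The argument has three steps.

1. In Sections A.1 and A.2 we project the inputs onto a random $k$-frame and reduce them modulo a fine lattice. The resulting points are almost $d/L^2$-wise independent.
2. In Section A.3 we use this to bound from below the moments of $\sum_i\alpha_i\psi(Qx_i)$, for all $\psi$ and $\alpha$.
3. In Section A.4 we sum the moments to bound the partition function, which proves Theorem 5. Section A.5 constructs the hard link.

Throughout, $\mathsf{negl}$ denotes a quantity of absolute value at most $e^{-cL^2}$. Multiplying it by $d^{C_A}$ gives another such quantity. We let $Q$ be Haar distributed on $O(d)$ and put
$$K=2\lfloor d/(2L^2)\rfloor .$$
We assume $d\le n\le d^{A+1}$. If $n<d$, we append $d-n$ independent inputs and give them coefficient $\alpha_i=0$ in Section A.4. We often use the cap bound $\mathbb P(v_1\ge t)\le e^{-pt^2/2}$ for a uniform unit vector $v\in\mathbb R^p$.

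### A.1 Plane Waves and the Good Event

**Lemma 8.** *Let $v$ be a uniform unit vector in $\mathbb R^p$, where $d/2\le p\le d$. Let $u$ be a polynomial of degree at most $\ell$, and let $\|\omega\|\ge L/2$. Then*
$$\big|\mathbb E\,u(v)e^{i\sqrt d\langle\omega,v\rangle}\big|\le\|u\|_2\,e^{-c\min(\|\omega\|^2,d)} .$$

**Proof.** Take $\omega$ along the first axis and put $t=\sqrt d\|\omega\|$. After averaging over the rotations that fix $\omega$, we may assume that $u$ is a polynomial in $v_1$.

Polynomials of degree at most $\ell$ on the sphere form a rotation-invariant space of dimension at most $(d+1)^\ell$. Hence $\|u\|_\infty\le(d+1)^{\ell/2}\|u\|_2$. Since norms on univariate polynomials of degree at most $\ell$ are equivalent, $|u|\le d^{C_A}\|u\|_2$ on the complex unit disc.

The density of $v_1$ is proportional to $(1-s^2)^{(p-3)/2}$. Move the contour of integration to $z=s+i\eta(1-s^2)$, $s\in[-1,1]$, where $\eta=\frac14\min(t/p,1)$. On this contour $|z|\le1$ and $|dz|\le2\,ds$. Moreover,
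$$|1-z^2|=(1-s^2)\,|1-i\eta(1+s)|\,|1+i\eta(1-s)|\le(1-s^2)e^{2\eta^2}.$$
The expectation is therefore at most $2d^{C_A}\|u\|_2$ times
$$e^{p\eta^2}\,\mathbb E\,e^{-t\eta(1-v_1^2)}\le e^{p\eta^2}\big(e^{-t\eta/2}+2e^{-p/4}\big)\le3e^{-p\eta^2}.$$
Finally, $p\eta^2\ge\min(\|\omega\|^2,d)/32\ge L^2/128$, which absorbs the polynomial factor. ∎

We record three consequences.

- **(W1)** If $\|\omega\|\ge L$, then $\mathbb Ee_\omega=\mathsf{negl}$ and $\|e_\omega^\flat\|_\infty=\mathsf{negl}$. This follows from duality and the sup-norm bound in the proof above.
- **(W2)** For any set of at most $d^{3A+3}$ frequencies at mutual distance at least $L$, we have $\sum_\omega|\langle u,e_\omega\rangle|^2\le2\|u\|_2^2$. Indeed, by (W1) their Gram matrix has norm at most $2$.
- **(W3)** If $u$ is a function of $\Pi_Ex$ with $\dim E\le L$, and $\operatorname{dist}(\omega,E)\ge L$, then $\langle u,e_\omega\rangle=\mathsf{negl}\cdot\|u\|_2$. To see this, condition on $\Pi_Ex$. Outside an event of probability $e^{-cd}$, the rest of $x$ is uniform on a sphere of radius at least $\sqrt d/2$, and Lemma 8 applies.

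The projection $u\mapsto u^\flat$ commutes with rotations. Hence, if $u$ is a function of $\Pi_Ex$, then so are $u^\flat$ and $u^\sharp$.

**Lemma 9.** *With probability at least $1-e^{-d^{1/4}}$, the following event $\mathcal E$ holds:*

1. *$|\langle x_i,x_j\rangle|\le d^{2/3}$ for all $i\ne j$;*
2. *$\|\sum_jt_jx_j\|^2\ge\frac d2\|t\|^2$ for every $t\in\mathbb R^n$ with at most $K+1$ nonzero entries.*

**Proof.** By the cap bound, the first property fails with probability at most $n^2e^{-d^{1/3}/2}$.

For the second we use [Ver12, Theorem 5.65]. Let $X\in\mathbb R^{d\times n}$ have independent isotropic $O(1)$-subGaussian columns of norm $\sqrt d$, and suppose $d\ge Cs\ln(en/s)$. That theorem states that $X/\sqrt d$ has restricted isometry constant of order $s$ at most $1/2$, with probability at least $1-2e^{-cd}$. The condition holds for $s=K+1$ because $\ln n\le(A+1)L$. ∎

From now on, we fix inputs in $\mathcal E$. For a continuous $\psi:\mathbb S\to\mathbb R$, a vector $\alpha\in\mathbb R^n$ and a number $b$, define
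$$F(Q)=\sum_i\alpha_i\psi(Qx_i)-b,\qquad F^\sharp(Q)=\sum_i\alpha_i\psi^\sharp(Qx_i),\qquad F^\flat=F-F^\sharp .$$
The next lemma uses the diagonal dominance of high-degree kernel matrices, as in [GMMM21, BELM20].

**Lemma 10.** *We have $\|F^\flat\|_2\le\|F\|_2$ and $\|\alpha\|_1\|\psi^\sharp\|_2\le\sqrt{2n}\,\|F\|_2$.*

**Proof.** Let $\psi=\sum_m\psi_m$ be the decomposition into spherical harmonics. Let $\mathsf P_m$ be the Gegenbauer polynomial normalized by $\mathsf P_m(1)=1$. The Funk–Hecke formula gives
$$\mathbb E\,\psi_m(Qx_i)\psi_{m'}(Qx_j)=\mathbf 1_{m=m'}\|\psi_m\|_2^2\,\mathsf P_m(\langle x_i,x_j\rangle/d).$$
Thus $F^\flat$ and $F^\sharp$ are orthogonal, which proves the first claim.

By Laplace's formula, $\mathsf P_m(s)=\mathbb E(s+i\sqrt{1-s^2}\,v_1)^m$, where $v$ is a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $1$. For $m>\ell$ and $|s|\le d^{-1/3}$, we obtain
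$$|\mathsf P_m(s)|\le(2d^{-2/3})^{\ell/2}+\mathbb P(|v_1|>d^{-1/3})\le\frac1{2n}.$$
Consequently,
$$\|F\|_2^2\ge\|F^\sharp\|_2^2\ge\Big(\|\alpha\|_2^2-\frac{\|\alpha\|_1^2}{2n}\Big)\|\psi^\sharp\|_2^2\ge\frac{\|\alpha\|_1^2}{2n}\|\psi^\sharp\|_2^2 .\qquad∎$$

### A.2 Almost Independent Phases

Let $W=VQ$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and define the phases
$$\Theta=(L^2Wx_1,\dots,L^2Wx_n)\in(\mathbb T^k)^n .$$
For $\boldsymbol\nu=(\nu_1,\dots,\nu_n)\in(\mathbb Z^k)^n$, write $\chi_{\boldsymbol\nu}=\exp(iL^2\sum_j\langle\nu_j,Wx_j\rangle)$. The next lemma is related to the fact that a wide Gaussian is almost uniform modulo a lattice [MR07].

**Lemma 11.** *Let $\boldsymbol\nu$ have at most $K$ nonzero entries. Fix $i$, and suppose that $s=\#\{j\ne i:\nu_j\ne0\}\ge1$. Let $u$ be either a function of $Wx_i$ or a polynomial of degree at most $\ell$ in $W$. Then*
$$|\mathbb E\,u\,\chi_{\boldsymbol\nu}|\le\|u\|_2\,e^{-cL^2s}.$$

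**Proof.** Let $v_1,\dots,v_k$ be the rows of $W$. After relabeling the rows, at least $s/k$ indices $j\ne i$ have $\nu_{j1}\ne0$. Let $z$ be the component of $\sum_j\nu_{j1}x_j$ orthogonal to $x_i$. Lemma 9(2) gives $\|z\|^2\ge ds/(2k)$.

Let $E=\operatorname{span}(x_i,v_2,\dots,v_k)$, and condition on $v_2,\dots,v_k$ and $\Pi_Ev_1$. Then $v_1=\Pi_Ev_1+\varrho v$, where $\varrho^2=1-\|\Pi_Ev_1\|^2$ and $v$ is a uniform unit vector in $E^\perp$. The conditioning fixes $Wx_i$. In both cases, therefore, $u$ is a polynomial of degree at most $\ell$ in $v$. Also, $\chi_{\boldsymbol\nu}$ is a constant of modulus one times $e^{i\sqrt d\langle\omega,v\rangle}$, where
$$\omega=L^2\varrho\,\Pi_{E^\perp}z/\sqrt d .$$

Let $\bar x$ and $\bar z$ be the unit vectors along $x_i$ and $z$. Since $k\le L$, concentration on the sphere gives $\|W\bar x\|,\|W\bar z\|\le0.1$ outside an event of probability $e^{-cd}$. When these bounds hold, $E$ has an orthonormal basis $x',v_2,\dots,v_k$ with $\|x'-\bar x\|\le0.2$. It follows that $\|\Pi_Ev_1\|\le0.3$ and $\|\Pi_E\bar z\|\le0.3$. Hence
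$$\|\omega\|^2\ge\frac{L^4s}{4k}\ge L^2s .$$

Apply Lemma 8 conditionally on the event $\|\omega\|^2\ge L^2s$, and apply Cauchy–Schwarz on its complement. Since $L^2s\le L^2K\le d$, the claim follows. ∎

Put $D=2kM$. Let $\mathcal I$ be the set of $\boldsymbol\nu$ that have at most $K$ nonzero entries, all lying in $(-D,D)^k$. Assumption 1 gives $(2D)^k\le d^{2A}$. Thus, for $s\ge1$, at most $d^{C_As}$ elements of $\mathcal I$ have $s$ nonzero entries outside a given index. Summing Lemma 11 over $s$ gives
$$\sum_{\boldsymbol\nu\in\mathcal I:\ \nu_j\ne0\text{ for some }j\ne i}|\mathbb E\,u\chi_{\boldsymbol\nu}|\le\mathsf{negl}\cdot\|u\|_2\quad\text{if $u$ is a function of }Wx_i,\tag{A.1}$$
$$\sum_{\boldsymbol\nu\in\mathcal I\setminus\{0\}}|\mathbb E\,u\chi_{\boldsymbol\nu}|\le\mathsf{negl}\cdot\|u\|_2\quad\text{if $u$ is a polynomial of degree at most $\ell$ in }W.\tag{A.2}$$
For (A.2), we apply the lemma to each $\boldsymbol\nu$ with an index $i$ such that $\nu_i=0$. Such an index exists because $n>K$.

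### A.3 The Moment Inequality

**Proposition 12.** *There is $\Lambda=CL\sqrt{n/d}$ such that, for all $\psi,\alpha,b$ and all $q\ge2$,*
$$\|\alpha\|_1\,\big\|\mathsf N(\psi\circ Q)\big\|_q\le\Lambda\,\|F\|_q .$$

**Proof.** By Lemma 10, the term $d^{-1/2}\|\psi^\sharp\|_2$ in $\mathsf N$ satisfies the required bound. It is then enough to prove
$$\big\|\,\|a(\psi\circ Q)\|\,\big\|_K\le d^{-1/2}\|\psi^\sharp\|_2,\tag{A.3}$$
$$\|\alpha\|_1\sup_{Q_0\in O(d)}\|a(\psi\circ Q_0)\|\le C\sqrt{n/K}\,\|F\|_K .\tag{A.4}$$
Indeed, (A.3) and Lemma 10 cover $q\le K$, while (A.4) covers $q\ge K$.

*Step 1: proof of (A.3).* Normalize $\|\psi^\sharp\|_2=1$ and put $t=d^{-A-1}$. For $\nu\in\Omega$, we have $a_\nu(\psi\circ Q)=\langle\psi^\sharp,e_{Q\omega_\nu}\rangle$. The vector $Q\omega_\nu$ is uniform on a sphere of radius at least $L^2$.

Consider the set of $\omega$ on this sphere with $|\langle\psi^\sharp,e_\omega\rangle|>t$. By (W2), each of its $L$-separated subsets has fewer than $2/t^2$ points. It is therefore covered by $2/t^2$ caps of radius $L$, each of measure at most $e^{-d/4}$. Since $|a_\nu|\le1$, we get
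$$\|a_\nu(\psi\circ Q)\|_K\le t+(2t^{-2}e^{-d/4})^{1/K}\le t+e^{-L^2/5}\le2t .$$
Summing over the at most $d^A$ elements of $\Omega$ proves (A.3).

*Step 2: a sum of independent variables.* The law of $F$ does not change when $\psi$ is replaced by $\psi\circ Q_0$. It therefore suffices to prove (A.4) for $Q_0=I$.

Let $J$ be the product Fejér kernel on $\mathbb T^k$. It is a probability density with Fourier coefficients $\hat J(\nu)=\prod_{l}(1-|\nu_l|/D)_+$. Define the real trigonometric polynomial
$$\varphi(\vartheta)=\sum_{\nu\in\mathbb Z^k}\hat J(\nu)\,a_\nu(\psi)\,e^{i\langle\nu,\vartheta\rangle}.$$
It has mean zero because $a_0(\psi)=0$. Since $\hat J\ge1/2$ on $\Omega$, we have $\|\varphi\|_2\ge\|a(\psi)\|/2$. On $(\mathbb T^k)^n$, with its Haar probability measure, set
$$S(\boldsymbol\vartheta)=\sum_j\alpha_j\varphi(\vartheta_j),\qquad R=\|S\|_K .$$

Let $Z_j=\varphi(\vartheta_j)-\varphi(\vartheta_j')$, where the $\vartheta'_j$ are independent copies. The seminorm $\alpha\mapsto\|\sum_j\alpha_jZ_j\|_K$ is invariant under permutations and sign changes. Averaging over permutations gives
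$$2R\ge\Big\|\sum_j\alpha_jZ_j\Big\|_K\ge\frac{\|\alpha\|_1}n\Big\|\sum_jZ_j\Big\|_K .$$
Every term in the expansion of $\mathbb E(\sum_jZ_j)^K$ is nonnegative. Keeping only the products of $K/2$ distinct squares,
$$\mathbb E\Big(\sum_jZ_j\Big)^K\ge\binom n{K/2}\frac{K!}{2^{K/2}}(\mathbb EZ_1^2)^{K/2}\ge\big(e^{-2}nK\,\mathbb EZ_1^2\big)^{K/2}.$$
We conclude that
$$R\ge c\,\|\alpha\|_1\sqrt{K/n}\;\|a(\psi)\| .\tag{A.5}$$

*Step 3: transfer to the sphere.* We show that $R\le5\|F\|_K$, which together with (A.5) proves (A.4). We test $F$ against $T(\Theta)$, where
$$T=J^{\otimes n}*S^{K-1}.$$
Both $S^K$ and $T$ have Fourier support in $\mathcal I$. Their Fourier coefficients are bounded by $R^K$ and $R^{K-1}$, respectively.

First we bound the norm of the test function. By (A.2) with $u=1$, every shift $\mathbf h$ satisfies $\mathbb E\,S(\Theta-\mathbf h)^K\le2R^K$. The function $T$ is an average of shifts of $S^{K-1}$. Minkowski's and Hölder's inequalities therefore give
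$$\|T(\Theta)\|_{K/(K-1)}\le2R^{K-1},\qquad\mathbb E[F\,T(\Theta)]\le2R^{K-1}\|F\|_K .\tag{A.6}$$

Next we treat the low-degree part. Given $W$, the point $Qx_i$ is uniform on $\{x\in\mathbb S:Vx=Wx_i\}$. The average of $\psi^\flat$ over this set is a polynomial of degree at most $\ell$ in $Wx_i$. So $\mathbb E[F^\flat\mid W]$ is a polynomial of degree at most $\ell$ in $W$. We bound the constant coefficient of $T$ directly and use (A.2) for the others. With Lemma 10, this gives
$$|\mathbb E[F^\flat\,T(\Theta)]|\le2R^{K-1}\|F\|_2 .\tag{A.7}$$

Finally we treat the high-degree part. The conditional expectation $\mathbb E[\psi^\sharp(Qx_i)\mid W]$ is a function of $Wx_i$ with norm at most $\|\psi^\sharp\|_2$. Let $\nu^{(i)}$ denote the multi-index with $\nu$ in position $i$ and zeros elsewhere. Then $\mathbb E[\psi^\sharp(Qx_i)\chi_{\nu^{(i)}}]=a_{-\nu}(\psi)$. By (A.1),
$$\mathbb E[\psi^\sharp(Qx_i)T(\Theta)]=\sum_\nu\hat J(\nu)\,\widehat{S^{K-1}}(\nu^{(i)})\,a_{-\nu}(\psi)+\mathsf{negl}\cdot\|\psi^\sharp\|_2R^{K-1}.$$
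By Parseval's identity, the sum equals $\int\varphi(\vartheta_i)S^{K-1}\,d\boldsymbol\vartheta$. Multiply by $\alpha_i$, sum over $i$, and bound the error with Lemma 10. This gives
$$\mathbb E[F^\sharp\,T(\Theta)]\ge R^K-R^{K-1}\|F\|_2 .\tag{A.8}$$

Combining (A.6), (A.7) and (A.8) yields $R\le2\|F\|_K+3\|F\|_2\le5\|F\|_K$. ∎

### A.4 Proof of Theorem 5

We first derive the optimality condition. Write $\mathcal H(\mu)=\mathcal H(\mu\,|\,\tau\otimes\tau)$. For $v\in\mathbb R^n$, let $\Gamma(v)$ be the infimum of $\mathcal H(\mu')$ over admissible $\mu'$ with $\hat y_{\mu'}(x_i)=v_i$ for all $i$. This is a proper convex function.

Let $\mu$ be an equilibrium and put $v_i^*=\hat y_\mu(x_i)$. Then $\Gamma(v^*)=\mathcal H(\mu)$, and $v^*$ minimizes $\frac\beta n\sum_i\rho(v_i-y_i)+\Gamma(v)$. Since $\rho$ is finite everywhere, the subdifferential sum rule applies. It gives a vector $\alpha\in\partial\Gamma(v^*)$ with $-\alpha_i\in\frac\beta n\partial\rho(v_i^*-y_i)$. Because $\rho$ is minimized at $0$, we have $\alpha_i(v_i^*-y_i)\le0$.

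Define
$$\Phi(w)=\sum_i\alpha_i\psi_w(x_i),\qquad Z=\int e^{\Phi(w_1)-\Phi(w_2)}\,d(\tau\otimes\tau).$$
Since $\alpha\in\partial\Gamma(v^*)$, every admissible $\mu'$ satisfies
$$\langle\alpha,v^*\rangle-\mathcal H(\mu)\ge\int(\Phi(w_1)-\Phi(w_2))\,d\mu'-\mathcal H(\mu').$$
Take $\mu'$ proportional to $e^{\Phi(w_1)-\Phi(w_2)}\,\tau\otimes\tau$, restricted to the pairs with $\|\psi_{w_1}\|_\infty,\|\psi_{w_2}\|_\infty\le j$. As $j\to\infty$, the right side tends to $\ln Z$ by monotone convergence. Hence
$$\mathcal H(\mu)+\ln Z\le\langle\alpha,v^*\rangle\le\langle\alpha,y\rangle\le\|\alpha\|_1\|y\|_\infty .\tag{A.9}$$
If $\alpha=0$, this forces $\mu=\tau\otimes\tau$, and there is nothing to prove. Assume that $\alpha\ne0$.

We now compare exponential moments. Let $u:\mathcal W\to\mathbb R$ be bounded and measurable with $|u(w)|\le\mathsf N(\psi_w)$, and put $t=\|\alpha\|_1/(2\Lambda)$. Let $(w_1,w_2)\sim\tau\otimes\tau$. By invariance, $(w_1Q,w_2)$ has the same law. Apply Proposition 12 conditionally on $(w_1,w_2)$, with $\psi=\psi_{w_1}$ and $b=\Phi(w_2)$. For every even $q\ge2$, this gives
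$$t^q\,\mathbb E(u(w_1)-u(w_2))^q\le(2t)^q\,\mathbb E\,\mathsf N(\psi_{w_1})^q\le\mathbb E(\Phi(w_1)-\Phi(w_2))^q .$$
Both differences are symmetric random variables. Summing the power series of $\cosh$ therefore gives $\mathbb Ee^{t(u(w_1)-u(w_2))}\le Z$.

By the Donsker–Varadhan inequality and (A.9),
$$t\int u\,d(\mu_1-\mu_2)\le\mathcal H(\mu)+\ln Z\le\|\alpha\|_1\|y\|_\infty .$$
Take $u=\pm\min(\mathsf N(\psi_w),j)$, with the sign given by the Hahn decomposition of $\mu_1-\mu_2$, and let $j\to\infty$. We obtain $\int\mathsf N(\psi_w)\,d|\mu_1-\mu_2|\le2\Lambda\|y\|_\infty$. The only property of the data that we used is the event $\mathcal E$. ∎

### A.5 Proof of Theorem 4

**The link.** Set
$$\delta=12L^2\varepsilon,\qquad M=\lfloor1/(\delta L^5)\rfloor,\qquad N=M^k,\qquad\gamma=L^k\sqrt{P/N}.$$
Condition (3.1) implies $1/\varepsilon\ge L^{18}$, so $L^{-8}/\varepsilon\le M\le1/\varepsilon$. Using (3.1) again,
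$$\gamma\,\sqrt{(n\vee d)/d}\;(1+\varsigma/\varepsilon)\le L^{-4}.\tag{A.10}$$

Let $(\sigma_\nu)_{\nu\in\Omega}$ be independent uniform signs, and define
$$G_0(\vartheta)=N^{-1/2}\sum_{\nu\in\Omega}\sigma_\nu\cos\langle\nu,\vartheta\rangle .$$
We bound $G_0$ by the argument of Salem and Zygmund [SZ54]. At each point, $G_0$ and the functions $\partial_lG_0/M$ are Rademacher sums whose coefficient vectors have norm at most $1$. These functions are $d^{C_A}$-Lipschitz, so it suffices to bound them by $L^2/2$ on a grid of $e^{C_AL^2}$ points. By Hoeffding's inequality, with probability at least $1-1/d$,
$$\|G_0\|_\infty\le L^2,\qquad\max_l\|\partial_lG_0\|_\infty\le ML^2 .\tag{A.11}$$

Define $g(z)=\delta G_0(L^2\sqrt k\,z)$. Under (A.11), its Lipschitz constant is at most $\delta kML^4\le1$, and $|g|\le\delta L^2\le1$. So $g$ is a link. The target is $f=\delta G$, where $G(x)=G_0(L^2Vx)$. By (W1), $\|G\|_2^2=\frac12+\mathsf{negl}$ and $\|G^\flat\|_\infty=\mathsf{negl}$. Hence
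$$\langle f,G^\sharp\rangle\ge\delta/3,\qquad\|G^\sharp\|_\infty\le2L^2 .\tag{A.12}$$

**The correlation of one neuron.** We claim that the signs can be chosen so that (A.11) holds and, for all $w$ and $V$,
$$|\langle\psi_w,G^\sharp\rangle|=N^{-1/2}\Big|\sum_{\nu\in\Omega}\sigma_\nu\operatorname{Re}a_\nu(\psi_w)\Big|\le\gamma\,\mathsf N(\psi_w)+4\varepsilon .\tag{A.13}$$

*Case (a).* We have $a_\nu(\psi)=\langle\psi,e_{\omega_\nu}^\sharp\rangle$, and $e_{\omega_\nu}^\sharp$ is a function of $Vx$. Thus $a(\psi)=a(\mathbb E[\psi\mid Vx])$. By (W2), the linear map $a$ has norm at most $2$. The set $\{a(\psi_w):w\in\mathcal W\}$, which does not depend on $V$, is therefore covered by at most $e^P$ balls of radius $2\varepsilon$.

By Hoeffding's inequality, with probability at least $1-2/d$, every center $a'$ satisfies
$$N^{-1/2}\Big|\sum_\nu\sigma_\nu\operatorname{Re}a'_\nu\Big|\le\sqrt{2(P+L)/N}\,\|a'\|\le\gamma\|a'\| .$$
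Passing to a nearest center bounds the left side of (A.13) by $\gamma(\|a(\psi_w)\|+2\varepsilon)+2\varepsilon$. Since $\gamma\le1$ by (A.10), the claim follows.

*Case (b).* Let $\psi_w$ be a function of $\Pi_Ex$. Then so is $\psi_w^\sharp$. By (W3), $a_\nu(\psi_w)=\mathsf{negl}\cdot\|\psi_w^\sharp\|_2$ unless $\operatorname{dist}(\omega_\nu,E)<L$.

Each exceptional $\nu\in\Omega$ lies within distance $1$ of the subspace $VE\subset\mathbb R^k$, whose dimension is at most $r$. The unit cubes centered at these points have disjoint interiors. They lie in a box with $r$ sides of length $2(M+1)\sqrt k$ and $k-r$ sides of length $2+\sqrt k$. So there are at most $(4\sqrt k)^kM^r\le L^kP$ exceptional points. By Cauchy–Schwarz, for any choice of signs,
$$|\langle\psi_w,G^\sharp\rangle|\le\sqrt{L^kP/N}\,\|a(\psi_w)\|+\mathsf{negl}\cdot\|\psi_w^\sharp\|_2\le\gamma\,\mathsf N(\psi_w).$$

**The error of the equilibrium.** The labels satisfy $\|y\|_\infty\le\delta L^2+\varsigma\le\delta L^2(1+\varsigma/\varepsilon)$. Integrate (A.13) against $|\mu_1-\mu_2|$, whose mass is at most $2$. On $\mathcal E$, Theorem 5 and (A.10) give
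$$|\langle\hat y_\mu,G^\sharp\rangle|\le C\delta/L+8\varepsilon\le\delta/6 .$$
Together with (A.12), this yields
$$\|\hat y_\mu-f\|_1\ge\frac{\langle f-\hat y_\mu,G^\sharp\rangle}{\|G^\sharp\|_\infty}\ge\frac{\delta}{12L^2}=\varepsilon .\qquad∎$$

### A.6 Verification of Example 3

Rotations that fix the rows of $V$ do not change $\mathbb E[\psi\mid Vx]$. Moreover, conditional expectation is a contraction in $L^2$. It therefore suffices to cover the neurons whose $r$ weight vectors lie in a fixed subspace of dimension at most $k+r$ that contains the rows of $V$.

In part 1, these neurons depend on at most $p+r(k+r)$ parameters. Their range and Lipschitz constant are polynomial in $d$, and $1/\varepsilon\le d^A$. A grid gives the bound.

In part 2, write $\phi$ as a constant plus a difference of two monotone functions bounded by $d^A$. Composing a fixed monotone function with the affine functions on $\mathbb R^{k+1}$ gives a VC-subgraph class of dimension $O(k)$. A class of this dimension that is bounded by $d^A$ has $L^2$ covering number at most $(Cd^A/\varepsilon)^{Ck}$ at radius $\varepsilon/2$ [vdVW96, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. ∎

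## B Proofs of Section 4

### B.1 Proof of Theorem 6

We group the terms of a Fourier representation, in the spirit of [Bar93], and then use a Rademacher bound for convex hulls, as in [Bac17].

**Approximating the target.** Define a function on $\mathbb T^k$ by $h(\vartheta)=g\big(L\arcsin(\sin\vartheta)/\sqrt k\big)$, where $\arcsin\circ\sin$ acts on each coordinate. It is $(L/\sqrt k)$-Lipschitz and bounded by $2L$. Moreover, $h(Vx/L)=f(x)$ unless $\|Vx\|_\infty>L$, an event of negligible probability.

Let $\tilde h=\sum_\nu c_\nu e^{i\langle\nu,\cdot\rangle}$ be the convolution of $h$ with the product Fejér kernel of order $D=\lceil L^3/\varepsilon\rceil$. The one-dimensional kernel has first absolute moment at most $C\ln D/D$, so $\|\tilde h-h\|_\infty\le\varepsilon$. Therefore
$$\|\tilde h(Vx/L)-f\|_1\le2\varepsilon,\qquad\sum_\nu(1+\|\nu\|^2)|c_\nu|^2\le5L^2 .$$

For $j\in\mathbb Z^k$, let $\theta^j=(c_{mj+\nu})_{\nu\in\{0,\dots,m-1\}^k}$. If $\|j\|_\infty=t\ge2$, every frequency in this block has sup-norm at least $mt/2$. In particular, the block vanishes unless $t\le2D/m$. At most $C^kt^{k-1}$ blocks have a given value of $t$. By Cauchy–Schwarz and $k\ge2$,
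$$\Big(\sum_j\|\theta^j\|\Big)^2\le5L^2\Big(3^k+\sum_{2\le t\le2D/m}\frac{C^kt^{k-1}}{m^2t^2}\Big)\le L^{Ck}\Big(1+\frac{\varepsilon^{2-k}}P\Big)=:B^2 .$$

**The model.** In (4.1), take $\|\omega\|\le D+m$ and $\|\theta\|\le B$. Put $\bar B=L^kB$ and $S=\bar B^2/\varepsilon$. Let $\operatorname{clip}$ be smooth, odd, nondecreasing and $1$-Lipschitz, equal to the identity on $[-S,S]$, and bounded by $2S$.

For every $W$ with orthonormal rows, the density of $Wx$ is at most $(1-\|z\|^2/d)_+^{(d-k-2)/2}\le e^{-\|z\|^2/4}$. Hence $Wx/L$ modulo $2\pi$ has density at most $L^{2k}$ with respect to the Haar probability measure on $\mathbb T^k$. By Parseval's identity, the argument of $\operatorname{clip}$ in (4.1) has $L^2$ norm at most $\bar B$. Since $|u-\operatorname{clip}(u)|\le u^2/S$, clipping changes each neuron by at most $\varepsilon$ in $L^1$.

The real function $\tilde h(Vx/L)$ is a convex combination of unclipped neurons. These have $\omega=mV^\top j/L$, $W=V$, and $\theta$ proportional to $\theta^j$. Pairing each of them with a neuron that has $\theta=0$ gives a measure whose predictor is within $3\varepsilon$ of $f$ in $L^1$.

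**Entropy.** The parameter space is a product of two Euclidean balls and a Stiefel manifold. Its dimension is $O(kd+P)$ and its diameter is at most $d^{C_A}$. The map from parameters to neurons is $d^{C_A}$-Lipschitz in the sup-norm. Put $H=L^3(d+P)$. Volume estimates show that the neurons have a sup-norm $\varepsilon$-net of size at most $e^H$. They also show that the sup-norm $\varepsilon$-neighborhood of each neuron has prior mass at least $e^{-H}$.

Replace each neuron in the measure above by the prior conditioned on its neighborhood. By convexity of relative entropy, the resulting measure $\mu^\circ$ satisfies
$$\|\hat y_{\mu^\circ}-f\|_1\le5\varepsilon,\qquad\mathcal H(\mu^\circ\,|\,\tau\otimes\tau)\le2H .$$

**Generalization.** An equilibrium $\mu$ exists by compactness and lower semicontinuity. The hypothesis on $n$ ensures that $n\ge H\bar B^2/\varepsilon^2$. Let $\sigma_i$ be independent uniform signs. Bernstein's inequality on the net gives
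$$\mathbb E\sup_w\Big|\frac1n\sum_i\sigma_i\psi_w(x_i)\Big|\le\varepsilon+C\Big(\bar B\sqrt{\frac Hn}+\frac{SH}n\Big)\le C\varepsilon .$$
Every predictor is a difference of two mixtures of neurons, so the predictors satisfy the same bound up to a factor of $2$.

Let $\mathcal J$ and $\hat{\mathcal J}$ denote the population and empirical risks. Symmetrization and contraction give $\mathbb E\sup_{\mu'}(\mathcal J(\mu')-\hat{\mathcal J}(\mu'))\le C\varepsilon$. Comparing $\mu$ with $\mu^\circ$ in (2.1), and using $\beta\ge n\ge H/\varepsilon$, we conclude that
$$\mathbb E\,\mathcal J(\mu)\le\mathcal J(\mu^\circ)+\frac{2H}\beta+C\varepsilon\le\mathbb E\,\rho(f(x)-y)+C\varepsilon .\qquad∎$$

### B.2 Proof of Corollary 7

For (a), Assumption 1 holds with $A=4$. Apply Theorem 6 with $m=\lfloor d^{1/k}\rfloor$, so that $P\asymp d=\varepsilon^{2-k}$. The lower bound is Theorem 4(a) with $\varsigma=0$.

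For (b), we have $d^{1-o(1)}\le\varepsilon^{-k}\le d$ and $L^k\le d^{1/b}$. So Assumption 1 holds with $A=2$ when $b\ge1$. With $m=\lfloor1/\varepsilon\rfloor$, Theorem 6 requires at most $d^{1+C/b+o(1)}$ samples.

For the lower bound, subGaussian noise satisfies $\max_i|\xi_i|\le L$ with probability $1-o(1)$ when $n\le d^2$. Theorem 4(b), with $r=1$ and $\varsigma=L$, then applies to all $n\le d^{2-18/b-o(1)}$. Taking $b$ large in terms of $\zeta$ completes the proof. ∎
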